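# Unbalanced Scheduling and Binding Rescheduling: The Price of Job Arrivals Lies Between 23/15 and 23/14

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage makespan scheduling on $m$ identical machines. After an initial schedule is fixed, jobs may arrive and machines may fail, and no job may leave a working machine. Letsios, Mistry and Misener obtain a price of robustness of 2 with a lexicographically optimal initial schedule. We ask how far a different deterministic initial schedule can reduce this value.

For arbitrary job arrivals, we prove a lower bound of $23/15\approx1.533$ when $m\ge137$ or $m$ is a multiple of 45. We also give a greedy algorithm with price $23/14\approx1.643$ for every $m$. The previous bounds known to us are $3/2$ and about $1.92$. For arbitrary machine failures we achieve $3/2$, so arrivals are strictly more expensive than failures in the worst case. When both occur we achieve $7/4$. If their total number is at most $k$, where $1\le k\le m/3$, the optimal price is exactly $3/2$.

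## 1. Introduction

A production plan often has to be announced before all orders are known and before it is clear which machines will work. Letsios, Mistry and Misener [14] model this situation for $P||C_{\max}$ with two stages. The first stage computes a schedule $S_{init}$ for a nominal instance $I_{init}$. The second stage turns it into a schedule $S_{rec}$ for a perturbed instance $I_{new}$. Assignments that remain valid are *binding*, and only the other jobs are *free* to be placed.

In [14], $S_{init}$ has lexicographically minimal machine completion times (LexOpt), and the free jobs are placed by the longest processing time first rule (LPT). For job arrivals and machine failures, the resulting guarantee is 2 [14, Theorem 4 and Table 1]. The instance that shows tightness has a unique optimal schedule, up to symmetry. Hence an improvement requires an initial schedule that is deliberately suboptimal. This paper bounds how much such a schedule can gain.

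**Uncertainty Set.** We consider job arrivals and machine failures, called Type 4 perturbations in [14]. These are the perturbations that create free jobs. Processing times do not change, jobs are not cancelled, and no machine is added.

**Performance Guarantee.** The *price of robustness* is the worst ratio between the recovered makespan and the optimal makespan of $I_{new}$. The adversary sees $S_{init}$ and may leave the instance unperturbed. Thus the price also accounts for the nominal loss of a suboptimal plan.

**Related Work.** With arrivals only, the model is online scheduling with two batches. Zhang, Cai and Wong [17] give a lower bound of $3/2$, best possible algorithms for special cases, and a heuristic for the general case. We know of no larger lower bound. The best general upper bounds that we know come from fully online algorithms: $1.923$ [1], and $1.9201$ as $m\to\infty$ [10]. Three batches force $1+1/\sqrt2\approx1.707$ for $m\ge4$, by the construction of Faigle, Kern and Turán [9].

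With failures only, the model is the strong adversary model of Liu, Zhang and Zhao [15], as described in [5, Appendix D.2]. To our recollection, they obtain $1.618$ for any number of failures and the tight value $1.387$ for one failure. We could not consult the texts of [15] and [17], so comparisons with them carry this reservation. No proof below depends on either.

Other models let more jobs move after the perturbation. They include bounded migration [6, 16], speed-robust scheduling [7] and path-independent load balancing [3]. Commitment to first-stage decisions is studied for other combinatorial problems in [13].

**Load Profiles.** Keeping some machines light in case long jobs arrive is a standard idea in online scheduling [1, 4]. Englert, Özmen and Westermann [8] and Albers and Hellwig [2] maintain a hyperbolic profile of machine loads, and we adapt their profile. Their algorithms deal with long jobs by buffering or migrating them. Here, every nominal job must fit under the profile at once, so the difficulty is to control the capacity lost to indivisible jobs.

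**Contributions and Paper Organization.** Table 1 lists our results. The main negative result is that $3/2$ is not attainable under arrivals, already when the nominal jobs have lengths 3 and 5. The main positive result is a greedy algorithm within a factor $15/14$ of this lower bound. In particular, two batches are strictly easier than three. The upper bounds use the LPT recovery of [14] unchanged. The lower bounds hold for every recovery that respects the binding decisions.

| Perturbations | Lower bound | Upper bound |
|---|---|---|
| Any number of arrivals | $23/15$ (Theorem 1) | $23/14$ (Theorem 2) |
| At most $k$ arrivals and failures, $1\le k\le m/3$ | $3/2$ (classical) | $3/2$ (Theorem 3) |
| Any number of failures | $1.387$ (Appendix B, not claimed as new) | $3/2$ (Theorem 4) |
| Any number of both | $23/15$ (Theorem 1) | $7/4$ (Theorem 5) |

*Table 1: Bounds on the best deterministic price of robustness, in the worst case over $m$. The guarantee of [14] is 2 in every row. Different rows use different initial schedules.*

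Section 2 gives the definitions. Section 3 proves the lower bound. Section 4 shows that schedules under a suitable profile recover well, and Section 5 constructs such schedules. Section 6 concludes.

## 2. Problem Definitions

This section fixes the notation (Section 2.1), the two-stage model (Section 2.2) and the profiles (Section 2.3).

### 2.1 Makespan Scheduling Problem

The nominal instance has machines $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$ of lengths $p_1\ge\dots\ge p_n>0$. We set $p_j=0$ for $j>n$, and $V=\sum_jp_j$. The *load* $C_i$ is the total length assigned to $M_i$, and the makespan is the largest load.

Except in the lower bound examples, we scale lengths so that the optimal nominal makespan is 1. Then $p_1\le1$, $p_{m+1}\le1/2$ and $V\le m$. A nominal job is *long* if its length exceeds $1/2$.

For a possibly partial schedule, let $H(x)$ be the number of machines with load greater than $x$. The total assigned length equals $\int_0^\infty H(x)\,dx$.

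### 2.2 Perturbations and Recovery

A *scenario* consists of a finite set of new jobs and a proper subset of failed machines. Both sets may be empty. Each new job and each failed machine counts as one perturbation.

The free jobs are the new jobs and the jobs of the failed machines. A *recovery* assigns them to surviving machines and moves no other job. *LPT recovery* takes the free jobs in non-increasing order of length and puts each on a least loaded surviving machine [11, 14]. We write $T$ for the optimal makespan of $I_{new}$. Note that $T\ge1$.

### 2.3 Load Profiles

**Definition 1.** For $c\in[1/2,1)$ and $j=1,\dots,m$, let

$$D_j=\max\Big\{\frac{j-1}{c},\ (1-c)m+c(j-1)\Big\},\qquad U_j=\min\Big\{1+c,\ \max\Big\{c,\ p_j,\ \frac{V}{D_j}\Big\}\Big\}.$$

Further, let $W_1=3/2$ and, for $j\ge2$,

$$W_j=\min\Big\{\frac32,\ \max\Big\{\frac12,\ 3p_j-1,\ \frac{3V}{2(j-1)}-1\Big\}\Big\}.$$

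Both profiles are non-increasing in $j$, and their $j$-th entries are at least $\max\{1/2,p_j\}$.

**Definition 2.** A schedule *respects* a profile $P$ if $C_j\le P_j$ for all $j$. It is *aligned* if every long job $J_j$ is on machine $M_j$.

## 3. Lower Bound for Job Arrivals

This section gives an instance for which no initial schedule serves three particular scenarios well.

**Theorem 1.** *Let $m$ be a multiple of 45, or let $m\ge137$. Consider $m$ jobs of length 3 and $m$ jobs of length 5. Under job arrivals, every initial schedule has price of robustness at least $23/15$, whichever recovery is used. If $m$ is a multiple of 45, scenarios with at most $5m/9$ arrivals suffice.*

**Proof.** Let
$$A=\lceil m/3\rceil+\lceil m/5\rceil,\qquad B=\lceil m/3\rceil+\lceil m/9\rceil .$$
If 45 divides $m$, then $A=8m/15$ and $B=4m/9$. In general, $A+B\le(44m+136)/45$. So $A+B<m$ under either hypothesis.

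Suppose that some initial schedule has price less than $23/15$. All its loads are integers. Consider three scenarios.

1. *Nothing arrives.* The optimum is 8. Every load is less than $8\cdot23/15$, hence at most 12.
2. *There arrive $m-A$ jobs of length 15.* The nominal jobs fit on $A$ machines with the patterns $(5,5,5)$ and $(3,3,3,3,3)$, so the optimum is 15. The recovered makespan is less than 23. The new jobs therefore go to distinct machines of initial load at most 7. At most $A$ machines have initial load above 7.
3. *There arrive $m-B$ jobs of length 18.* The nominal jobs fit on $B$ machines with the patterns $(5,5,5,3)$ and $(3,3,3,3,3,3)$, so the optimum is 18. The recovered makespan is less than $27.6$. By the same argument, at most $B$ machines have initial load above 9.

Give weight 1 to a job of length 3 and weight 2 to a job of length 5. A machine of load $C$ carries weight at most $\lfloor2C/5\rfloor$. This is 2, 3 and 4 for $C=7$, 9 and 12, respectively. Hence the total weight is at most $2m+A+B<3m$. But the total weight equals $3m$, a contradiction. ∎

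## 4. Recovery with Binding Decisions (Stage 2)

This section reduces the design of robust schedules to a packing problem. Lemma 1 describes what must happen when LPT recovery performs badly. Lemma 2 shows that the profiles exclude this.

**Lemma 1.** *Let $c\in[1/2,1)$. Suppose that $S_{init}$ has loads $C_i\le1+c$ and at most one long job per machine. Consider a scenario with $k$ perturbations in which LPT recovery has makespan greater than $(1+c)T$. Then there are a number $\tau\ge cT$ and a set $\mathcal B$ of $j\ge1$ machines such that:*

1. *every $M_i\in\mathcal B$ has $C_i>\tau$, or has failed and held a job longer than $T/2$;*
2. *$j>m-k$ and $p_j\le T/2$;*
3. *$V\le\tau D_j$;*
4. *if no job arrives, then $V\le(j-1)T$ and $\tau\ge(1+c)T-1$.*

**Proof.** Some free job $J$, of length $q\le T$, completes after time $(1+c)T$. Set $\tau=(1+c)T-q\ge cT$. Just before $J$ is placed, every surviving machine has load greater than $\tau$. Hence $T>\tau$, that is, $q>cT\ge T/2$.

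Let $\mathcal B$ consist of the machines with $C_i>\tau$ and the failed machines that held a job of length at least $q$. Let $j=|\mathcal B|$. Property 1 holds.

Let $f$ be the number of failed machines, and $f'$ the number of them in $\mathcal B$. Let $u$ be the number of new jobs of length at least $q$. A nominal job of length at least $q$ is long. So at most $u+f'$ free jobs have length at least $q$, and $J$ is one of them. Every surviving machine outside $\mathcal B$ received such a job before $J$ was placed. Therefore $(m-f)-(j-f')\le u+f'-1$, which gives
$$h:=m-f-u\le j-1 .$$
In particular, $j>m-k$.

In an optimal schedule for $I_{new}$, jobs longer than $T/2$ occupy distinct machines. The $u$ new jobs take $u$ of the $m-f$ machines. Thus $h\ge0$, and at most $h$ nominal jobs are longer than $T/2$. This proves $j\ge1$ and Property 2.

The same schedule shows that $V\le hT+u(T-q)$. If no job arrives, then $u=0$ and $q\le1$, which proves Property 4. In general, $u\le m-h$ and $T-q=\tau-cT$, so
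$$V\le(j-1)T+(m-j+1)(\tau-cT).$$
For fixed $\tau$, the right-hand side is affine in $T\in[\tau,\tau/c]$. Its values at the endpoints are $\tau\big((1-c)m+c(j-1)\big)$ and $\tau(j-1)/c$. Property 3 follows. ∎

**Lemma 2.** *Suppose that $S_{init}$ has at most one long job per machine and that LPT recovery is used.*

1. *If $S_{init}$ respects $U$, its price under arrivals is at most $1+c$.*
2. *If $S_{init}$ is aligned and respects $U$, its price under arrivals and failures is at most $1+c$.*
3. *If $S_{init}$ is aligned and respects $W$, its price under failures is at most $3/2$.*

**Proof.** Suppose that a scenario violates the claim, and apply Lemma 1, with $c=1/2$ in Part 3. The set $\mathcal B$ contains a machine $M_i$ with $i\ge j$.

We have $C_i>\tau$. In Part 1, this holds because no machine fails. In Parts 2 and 3, it holds because every job on $M_i$ has length at most $\max\{1/2,p_j\}\le T/2$.

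In Parts 1 and 2, Lemma 1 gives $\tau\ge\max\{c,p_j,V/D_j\}\ge U_j\ge U_i$. In Part 3, it gives $j\ge2$ and $T\ge\max\{1,2p_j,V/(j-1)\}$, so $\tau\ge\frac32T-1\ge W_j\ge W_i$. In each case $C_i$ exceeds the profile, a contradiction. ∎

## 5. Unbalanced Initial Schedules (Stage 1)

This section constructs initial schedules for arrivals (Section 5.1), a bounded number of perturbations (Section 5.2), failures (Section 5.3), and arrivals together with failures (Section 5.4).

### 5.1 Job Arrivals

Throughout this subsection, $c=9/14$. Lemma 2.1 does not require alignment, so machines may change their position in the profile as they fill up. The analysis relies on this freedom.

> **Algorithm 1 (Greedy with reordering).**
> 1. Put $J_j$ on $M_j$ for $j=1,\dots,\min\{m,n\}$.
> 2. For $\ell=m+1,\dots,n$, put $J_\ell$ on any machine such that afterwards $H(U_j)\le j-1$ for all $j$. If there is no such machine, report failure.
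> 3. Renumber the machines in non-increasing order of load.

The profile is computed once, from all $n$ jobs. The condition in Step 2 says that the $j$-th largest load is at most $U_j$. It holds after Step 1 because $p_j\le U_j$.

The analysis uses the following elementary inequality, proved in Appendix A.

**Lemma 3.** *Let $\theta=6/11$. If $0<p\le r\le t\le r+p$, then*
$$\frac{t-r}{t}\ge\ln\frac{t+\theta p}{r+\theta p}.$$

**Theorem 2.** *For every $m$ and every nominal instance, Algorithm 1 assigns all jobs. With LPT recovery, its schedule has price of robustness at most $23/14$ under any number of job arrivals.*

**Proof.** All long jobs are placed in Step 1. By Lemma 2.1, it suffices to show that Step 2 never fails.

Suppose that it fails on a job of length $p$, and consider the partial schedule at that moment. Then $p\le1/2$, the smallest load $s$ satisfies $s\ge p$, and $\int_0^\infty H<V$. We derive a contradiction from lower bounds on $H$.

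**Tight levels.** Call $t$ a *tight level* if $t=U_j$ and $H(t)=j-1$ for some $j$. Let $t_1<\dots<t_K$ be the tight levels. The largest one is $t_K=U_1$.

Adding the job to $M_i$ increases $H$ by one exactly on $[C_i,C_i+p)$. Since this is forbidden, each such interval contains a tight level.

Set $t_0=0$. Distinct tight levels correspond to distinct indices $j$, so $m=H(t_0)>H(t_1)>\dots>H(t_K)=0$. Hence each interval $(t_{i-1},t_i]$ contains a load. Let $r_i$ be the smallest load in it. Then
$$s=r_1\le t_1<r_2\le t_2<\dots<r_K\le t_K,\qquad t_i<r_i+p .$$

Call $t_i$ *regular* if $H(t_i)\ge cV/t_i$. The level $t_K$ is not regular. Define $\phi(x)=cV\ln(x+\theta p)$. For a regular level $t_i$,
$$\int_{r_i}^{t_i}H\ge\phi(t_i)-\phi(r_i),\qquad \int_{t_i}^{r_{i+1}}H\ge\phi(r_{i+1})-\phi(t_i). \tag{1}$$
The first inequality follows from $H\ge cV/t_i$ on $[r_i,t_i]$ and Lemma 3. The second holds because $H=H(t_i)\ge cV/t_i\ge\phi'$ on $[t_i,r_{i+1})$.

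Let $t=t_i$ be the lowest tight level that is not regular, and let $r=r_i$. Summing (1) over the lower levels gives
$$\int_0^rH\ge ms+\phi(r)-\phi(s). \tag{2}$$

**Case 1: $t<1+c$.** Let $h=H(t)$, so that $t=U_{h+1}$. Since $t<1+c$, Definition 1 gives $V\le tD_{h+1}$. Since $t$ is not regular, $th/c<V$. Hence $V\le t\big((1-c)m+ch\big)$.

Write $h=cV/t-\Delta$ with $\Delta>0$. Then
$$m\ge(1+c)\frac Vt+\frac{c}{1-c}\Delta\ge(1+c)\frac Vt+\Delta .$$
Because $t-r<p\le s$, we obtain
$$ms+h(t-r)\ge(1+c)V\frac st+cV\frac{t-r}{t}.$$
Now add $\int_r^tH\ge h(t-r)$ to (2) and apply Lemma 3. With $y=t/s\ge1$ and $p\le s$, this yields
$$1>(1+c)\frac st+c\ln\frac{t+\theta p}{s+\theta p}\ \ge\ \frac{23}{14y}+\frac9{14}\ln\frac{11y+6}{17}.$$
The derivative of the last expression has the sign of $99y^2-253y-138$, whose only positive root lies in $[3,3.1]$. So the expression is at least
$$\frac{23}{14\cdot3.1}+\frac9{14}\ln\frac{39}{17}>0.52+0.53>1,$$
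a contradiction.

In the remaining cases, $t=1+c=t_K$. All lower tight levels are then regular, and $r=r_K>1+c-p$.

**Case 2: $t=1+c$ and $p\le1/3$.** We use (2) and $m\ge V$, followed by the inequality $z-c\ln z\ge c-c\ln c$ for $z=s+\theta p$:
$$1>s+c\ln\frac{1+c-(1-\theta)p}{s+\theta p}\ \ge\ c-\theta p+c\ln\frac{1+c-(1-\theta)p}{c}.$$
The right-hand side decreases in $p$. At $p=1/3$ it equals
$$\frac{71}{154}+\frac9{14}\ln\frac{689}{297}>0.461+\frac9{14}\cdot0.84>1,$$
a contradiction.

For the last two cases, note that $s<1<r$, since $ms<V\le m$. Thus $K\ge2$, and $t_1$ and $t_{K-1}$ are regular.

**Case 3: $t=1+c$, $p>1/3$ and $t_1<1-p$.** We have $\int_0^{t_1}H\ge t_1H(t_1)\ge cV$. By (1), $\int_{t_1}^rH\ge\phi(r)-\phi(t_1)$. Moreover,
$$\frac{r+\theta p}{t_1+\theta p}>1+\frac{c}{1-(1-\theta)p}>\frac{689}{392}>1.75>e^{5/9}.$$
Hence $V>cV(1+5/9)=V$, a contradiction.

**Case 4: $t=1+c$, $p>1/3$ and $t_1\ge1-p$.** Give weight 2 to each assigned job longer than $1-p$, and weight 1 to every other assigned job. All these jobs have length at least $p>1/3$. In a schedule of makespan at most 1, no machine carries weight above 2. So the total weight is at most $2m$.

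In our partial schedule, every machine has weight at least 1. A machine of weight at most 2 holds either a single job, or two jobs of lengths at most $1-p$ and $1/2$. Its load is therefore at most $3/2-p<r$.

Let $h=H(t_{K-1})\ge cV/t_{K-1}>cV/r$. These $h$ machines have load at least $r$, and thus weight at least 3. Consequently, at least $h$ machines have weight 1. Each of those has load at most $1-p\le t_1$ and at least $s>t_1-p$.

We now count the load of the machines above $t_1$ and of $h$ machines of weight 1:
$$V>t_1H(t_1)+h(r-t_1)+hs\ \ge\ cV+h(r-p)\ \ge\ cV\Big(2-\frac pr\Big).$$
Since $p\le1/2$ and $r>8/7$, we have $p/r<7/16$. The right-hand side thus exceeds $\frac9{14}\cdot\frac{25}{16}V=\frac{225}{224}V$, a contradiction. ∎

**Remark.** For integer lengths, the guarantee is attainable in polynomial time by the standard binary search of [12]. Scale by an integer guess $G\ge p_1$ instead of the nominal optimum $C^*$. The proof above shows that Algorithm 1 succeeds whenever $G\ge C^*$. Binary search thus finds a successful $G$ such that $G=p_1$ or $G-1$ fails, and then $G\le C^*$. The proof of Lemma 2.1 still applies: $T\ge1$ continues to hold, and the condition on long jobs is used only for failed machines.

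### 5.2 Bounded Number of Perturbations

The remaining constructions start from an optimal schedule and move parts of it from the last machines to the first ones. Lemma 4 defines these parts.

**Lemma 4.** *Suppose that the jobs admit a schedule of makespan at most 1. Then they admit an aligned one in which the jobs of each machine $M_i$ split into three possibly empty sets, called its core, major parcel and minor parcel, such that:*

1. *the major parcel has total length at most $1/2$, and the minor parcel at most $1/3$;*
2. *the core has total length at most $\max\{1/2,p_i\}$;*
3. *the core and the minor parcel together have total length at most $\max\{2/3,p_i\}$;*
4. *if all jobs are longer than $1/3$, then the minor parcel is empty.*

**Proof.** No machine holds two long jobs, so renumbering the machines makes the schedule aligned. If $M_i$ holds a long job, let this job be the core and let the other jobs form the major parcel.

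Otherwise, start from single jobs and repeatedly merge two sets of total length at most $1/2$. At most three sets remain, because four sets with pairwise sums above $1/2$ have total length above 1. Pad with empty sets, and let the lengths be $x\le y\le z\le1/2$. Take these sets as the minor parcel, the core and the major parcel, respectively. Then $x\le1/3$ and $x+y\le2/3$. If all jobs are longer than $1/3$, then $x=0$. ∎

Parcels contain no long job, so moving them preserves alignment.

**Theorem 3.** *Let $1\le k\le m/3$. For scenarios with at most $k$ arrivals and failures in total, the best worst-case price of robustness is exactly $3/2$.*

**Proof.** The lower bound is the classical example (cf. [9, 17]). Take $m$ unit jobs. If two of them share a machine, the ratio is at least 2 without any perturbation. Otherwise, one arrival of length 2 gives makespan 3, while the optimum is 2.

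For the upper bound, take the schedule of Lemma 4. Move the at most $2k$ parcels of the last $k$ machines to distinct machines among the first $m-k\ge2k$. The makespan is at most $3/2$.

Suppose that LPT recovery exceeds $3T/2$. By Lemma 1 with $c=1/2$, the set $\mathcal B$ contains a machine $M_i$ with $i\ge j>m-k$. This machine holds only its core, so $C_i\le\max\{1/2,p_j\}\le T/2\le\tau$. This contradicts Lemma 1.1. ∎

### 5.3 Machine Failures

For an unbounded number of failures, we combine two constructions. Moving parcels works when $V$ is close to $m$, and greedy insertion works otherwise.

**Common induction.** Let $P$ be the profile $W$, or the profile $U$ with $c=3/4$. The proofs of Theorems 4 and 5 establish the following claim by induction on $n$:

> Every job set that admits a schedule of makespan at most 1 has an aligned schedule respecting $P$.

If all jobs are long, put $J_j$ on $M_j$. Otherwise, let $p=p_n\le1/2$. Deleting $J_n$ increases no entry of $P$. By induction, $J_1,\dots,J_{n-1}$ have an aligned schedule that respects the profile of all $n$ jobs. If $J_n$ fits on some machine, we are done.

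Otherwise, we call this partial schedule *stuck*. Since $P_j\ge1/2\ge p$, no machine is empty. Hence
$$C_j>P_j-p\quad\text{and}\quad C_j\ge p\qquad\text{for all }j. \tag{3}$$
It remains to handle stuck schedules. We write $N(u)$ for the number of indices $j$ with $P_j\ge u$.

**Theorem 4.** *For every $m$ and every nominal instance, some initial schedule has price of robustness at most $3/2$ under any number of machine failures, with LPT recovery.*

**Proof.** By Lemma 2.3, it suffices to complete the induction for $P=W$. Definition 1 and $V\le m$ give
$$N(u)\ge V\nu(u),\quad\text{where }\nu(u)=\frac{3}{2(1+u)},\qquad\text{for }\tfrac12\le u\le\tfrac32. \tag{4}$$

**Case 1: $m\le\frac87V$, or $p>\frac13$ and $m\le\frac{27}{20}V$.** Discard the stuck schedule and take the schedule of Lemma 4 for all $n$ jobs. Remove the major parcel from each machine with $W_j<1$. Remove also the minor parcel from each machine with $W_j<2/3$. The remaining loads respect $W$.

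By (4), we removed at most $m-\frac34V\le\frac35V\le N(3/2)$ major parcels. Put them on distinct machines with $W_j=3/2$.

If $p>1/3$, the minor parcels are empty and we are done. Otherwise $m\le\frac87V$, and the total number of removed parcels is at most
$$\Big(m-\frac34V\Big)+\Big(m-\frac9{10}V\Big)\le\frac{89}{140}V<\frac9{14}V\le N(4/3).$$
So the minor parcels can go to further distinct machines with $W_j\ge4/3$. The resulting schedule respects $W$.

**Case 2: $p>\frac13$ and $m>\frac{27}{20}V$, or $p\le\frac3{10}$ and $m>\frac87V$.** Let $\bar p=\max\{p,1/4\}$. By (3) and $W_j\ge1/2$, every load of the stuck schedule is at least $\bar p$. Also, $H(x)\ge N(x+\bar p)$. Therefore
$$1>\frac1V\int_0^\infty H\ \ge\ \frac mV\,\bar p+\int_{2\bar p}^{3/2}\nu\ =\ \frac mV\,\bar p+\frac32\ln\frac5{2+4\bar p}.$$
For $\lambda<3/2$, the function $\lambda x+\frac32\ln\frac5{2+4x}$ decreases on $[1/4,1/2]$. In the two subcases, the right-hand side is thus at least
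$$\frac{27}{40}+\frac32\ln\frac54>1.009\qquad\text{and}\qquad\frac{12}{35}+\frac32\ln\frac{25}{16}>1.01,$$
respectively. So this case cannot occur.

**Case 3: $\frac3{10}<p\le\frac13$ and $m>\frac87V$.** Here the bound $H(x)\ge N(x+p)$ falls slightly short. We strengthen it in two ranges of $x$.

*The range $x<1/2$.* Let $s$ be the minimum of $1/2$ and the smallest load, so that $s\ge p$. Suppose that some machine $M_j$ has $W_j\ge s+p$ and $C_j\le1/2$. Then exchange its jobs with those of a least loaded machine, and add $J_n$ to $M_j$. No long job moves and $W$ is respected, so we are done.

We may therefore assume that $H(1/2)\ge N(s+p)$. This gives
$$\frac1V\int_0^{1/2}H\ \ge\ \frac87s+\Big(\frac12-s\Big)\nu(s+p)\ \ge\ \frac87p+\Big(\frac12-p\Big)\nu(2p). \tag{5}$$
The second step holds because, for $s\ge p$, the derivative in $s$ is
$$\frac87-\frac{3(3/2+p)}{2(1+s+p)^2}>\frac87-1.08>0 .$$

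*The range $x\ge1/2$.* Let $d=2p-1/2>0$. We claim that, for $a=1/2+p$ or for $a=1$,
$$W_j\ge a\ \text{ implies }\ C_j\ge a-p+d. \tag{6}$$

- Suppose that some machine with $W_j\ge1$ holds no long job. By alignment, no machine with $W_j<1$ holds one. A machine with $1/2+p\le W_j<1$ has load above $1/2$ by (3), so it holds at least two jobs and has load at least $2p$. A machine with $W_j\ge1$ has load above $1-p\ge2p$. Thus (6) holds with $a=1/2+p$.
- Suppose that every machine with $W_j\ge1$ holds a long job, namely $J_j$. For such a machine, $W_j\ge p_j+1/3$.&nbsp;This is clear if $p_j\le2/3$, and otherwise it follows from $W_j\ge\min\{3/2,3p_j-1\}$. By (3), the machine holds a second job, so its load exceeds $1/2+p$. Thus (6) holds with $a=1$.

By (6), we have $H(x)\ge N(a)$ whenever $x+p\in[a,a+d)$. For all other $x\in[1/2,3/2-p]$, we use $H(x)\ge N(x+p)$. Since $\nu$ is convex, the gain $\int_a^{a+d}(\nu(a)-\nu(u))\,du$ is non-increasing in $a$. As $a\le1$, combining this with (5) yields
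$$1>\frac87p+\Big(\frac12-p\Big)\nu(2p)+\int_{1/2+p}^{3/2}\nu(u)\,du+\int_1^{1/2+2p}\big(\nu(1)-\nu(u)\big)\,du .$$
On $(3/10,1/3]$, the derivative of the right-hand side is
$$\frac87-\frac3{(1+2p)^2}-\nu\big(\tfrac12+p\big)+2\Big(\nu(1)-\nu\big(\tfrac12+2p\big)\Big)\ \le\ \frac87-\frac{27}{25}-\frac9{11}+\frac3{26}<0 .$$
So the right-hand side is at least its value at $p=1/3$. Since $\ln(180/143)>0.23$, this value is
$$\frac8{21}+\frac3{20}+\frac18+\frac32\ln\frac{180}{143}>0.6559+0.345>1,$$
a contradiction. ∎

Theorems 1 and 4 show that, in the worst case, arrivals have a strictly higher price than failures.

### 5.4 Job Arrivals and Machine Failures

When both perturbations occur, we use the profile $U$ together with alignment. The reordering of Section 5.1 is then unavailable, and we obtain a larger constant.

**Theorem 5.** *For every $m$ and every nominal instance, some initial schedule has price of robustness at most $7/4$ under any number of job arrivals and machine failures, with LPT recovery.*

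**Proof.** By Lemma 2.2, it suffices to complete the induction of Section 5.3 for $P=U$ with $c=3/4$.

**Case 1: $V\ge\frac{48}{59}m$.** For $1\le u\le7/4$, Definition 1 gives
$$N(u)\ge\min\Big\{\frac{3V}{4u},\ \frac{4V/u-m}{3}\Big\}.$$
Hence $N(1)\ge\frac{36}{59}m$ and $N(3/2)\ge\frac{23}{59}m$.

Take the schedule of Lemma 4 and remove the major parcel from each machine with $U_j<1$. Such a machine keeps load at most $\max\{2/3,p_j\}\le U_j$. We removed at most $m-N(1)\le N(3/2)$ parcels, so they fit on distinct machines with $U_j\ge3/2$.

**Case 2: $V<\frac{48}{59}m$.** Apply the first bound of (3) to the first $\lceil m/2\rceil$ machines, and the second bound to the others. This gives
$$V=p+\sum_jC_j>\sum_{j\le\lceil m/2\rceil}U_j .$$
Since $\frac74>\frac{15}7\cdot\frac Vm$, we have $U_j\ge\frac Vm\,g\big(\frac{j-1}m\big)$, where
$$g(y)=\min\Big\{\frac{15}7,\ \frac4{1+3y},\ \frac3{4y}\Big\},\qquad g(0)=\frac{15}7 .$$
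The function $g$ is non-increasing, with breakpoints $13/45$ and $3/7$. Therefore
$$1>\int_0^{1/2}g=\frac{13}{21}+\frac43\ln\frac{60}{49}+\frac34\ln\frac76>0.619+0.269+0.115>1 .$$
So this case cannot occur. ∎

## 6. Conclusion

Under job arrivals and machine failures, the price 2 of LexOpt scheduling comes from insisting on a nominally optimal plan. An unbalanced plan does better with the same recovery rule, but only up to a point. Under arrivals, no deterministic planning method can guarantee less than $23/15$, and a greedy method guarantees $23/14$. With a budget of $1\le k\le m/3$ perturbations, the exact value is $3/2$.

For an unbounded number of perturbations, we have not determined the exact values. The remaining intervals are $[23/15,\,23/14]$ for arrivals, $[1.387,\,3/2]$ for failures, and $[23/15,\,7/4]$ for both. It is also open how large a budget is compatible with price $3/2$. By Theorems 1 and 3, the critical ratio $k/m$ lies between $1/3$ and $5/9$.

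## Appendix A. Proof of Lemma 3

Let $u=(t-r)/t$. Then $0\le u\le p/(r+p)\le1/2$ and $p\ge ut$. Since $(t+x)/(r+x)$ is non-increasing in $x\ge0$,
$$\frac{t+\theta p}{r+\theta p}\le\frac{t+\theta ut}{r+\theta ut}=\frac{11+6u}{11-5u}.$$
Let $\psi(u)=\ln\frac{11+6u}{11-5u}-u$. Its derivative is $\frac{121}{121+11u-30u^2}-1$, which is negative on $(0,11/30)$ and positive on $(11/30,1/2]$. So $\psi$ attains its maximum on $[0,1/2]$ at an endpoint. We have $\psi(0)=0$. Also, $\psi(1/2)=\ln\frac{28}{17}-\frac12<0$, because $(28/17)^2<2.713<e$. ∎

## Appendix B. Lower Bound for a Machine Failure

For completeness, we justify the entry $1.387$ of Table 1, which we believe is due to [15].

Let $m\ge4$. Take $2m-2$ unit jobs and one job of length $L=\sqrt{10}-1\in(2,3)$. The nominal optimum is $L$. An initial schedule of makespan at least 3 has ratio at least $3/L$ without any perturbation.

Every other initial schedule has the job of length $L$ alone on its machine, and two unit jobs on each remaining machine. If the former machine fails, the recovered makespan is $L+2$, while the optimum is 3. Finally, $3/L=(L+2)/3=(1+\sqrt{10})/3>1.387$.
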